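# Combinatorial Multivariant Bandits with Correlated Arms: Minimax Regret for Episodic Reinforcement Learning and Beyond

Claude

*Autonomous unpublished manuscript*

## Abstract

The CMAB-MT framework of Liu et al. (2024) treats episodic reinforcement learning (RL) as a combinatorial bandit whose arms are transition kernels. The framework allows arbitrary correlation among the arms of a round, and asks only that each arm be unbiased when triggered. This is much weaker than the Markov property. We show that it suffices for optimal learning. For every CMAB-MT problem whose reward obeys a Bellman recursion, one algorithm has normalized regret $O(\sqrt{\kappa T}+\kappa\,\mathrm{polylog}(m\kappa))$. Here $m$ is the number of arms and $\kappa$ is an effective number of arms. The leading term is tight up to a universal constant. The outcome dimension, the depth of the recursion and the correlation carry no further cost. For episodic RL with arbitrarily correlated transitions, the regret is $O(\sqrt{H^3SAT}+H^2SA\,\mathrm{polylog}(SAH))$. The same theorem covers branching episodes, linear semi-bandits and RL from incomplete logs.

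## 1 Introduction

In a combinatorial multi-armed bandit (CMAB), an action triggers several base arms and reveals their outcomes (Chen et al., 2016; Wang & Chen, 2017). The theory does not need these outcomes to be independent. With $m$ arms, $K$ arms per action and linear rewards, the minimax regret is of order $\sqrt{mKT}$ under arbitrary correlation (Audibert et al., 2014; Kveton et al., 2015).

Liu et al. (2024) extended the model to $d$-dimensional outcomes and showed that it contains episodic RL. Their general model keeps arbitrary correlation. In RL terms, it fixes the law of the next state given the current state and action, and says nothing about that law given the earlier part of the episode. They conclude that RL is not much harder than CMAB. Their RL bound, however, has an additive term $H^3S^2A$ that comes from the outcome dimension and dominates until $T\approx H^3S^3A$.

This term arises because an arm's estimate is multiplied by a value function computed from the same data. Zhang et al. (2025) removed it for Markov decision processes (MDPs) by using the independence of samples from different steps. CMAB-MT does not supply that independence. So is RL as easy as a bandit problem under the bandit assumption alone, at every time horizon?

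**Our Contributions.** We show that it is. We identify a class of CMAB-MT problems with a Bellman structure and a single parameter $\kappa$ that governs its minimax regret. Our algorithm has the regret of a $\kappa$-armed bandit, up to a constant factor and an additive $\kappa\,\mathrm{polylog}$ term (Theorems 1 and 2). The table shows the consequence for RL.

| Work | Regret | Transitions |
|---|---|---|
| Liu et al. (2024) | $\sqrt{H^3SAT\log(SAHT)}+H^3S^2A\log^{3/2}(SAHT)$ | Markov |
| Zhang et al. (2025) | $\sqrt{H^3SAT\log^5(SAHT)}$ | Markov |
| Zamir et al. (2026) | $\sqrt{H^3SAT}+H^3S^2A\log^2T$ | Markov |
| Theorem 3 | $\sqrt{H^3SAT}+H^2SA\log^{14}(3SAH)$ | arbitrarily correlated |

The proof never combines the randomness of two arms. The algorithm splits the change in its value function into dyadic increments and estimates each increment from later samples. The arms are then linked by a deterministic entropy inequality along the occupancy measure.

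## 2 Combinatorial MAB with Multivariant and Correlated Arms

**Notations.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. Logarithms are natural unless marked. The letter $C$ denotes universal constants.

### 2.1 Framework Setup

**Learning Process.** There are $m$ arms with unknown means $\mu_i\in[0,1]^d$. In round $t\in[T]$ the agent picks $\pi_t\in\Pi$. The environment generates outcomes $X_{t,i}\in[0,1]^d$ and a triggered set $\tau_t\subseteq[m]$. The agent sees $\tau_t$ and $(X_{t,i})_{i\in\tau_t}$.

Let $\mathcal F_{t-1}$ contain all earlier rounds, the agent's earlier randomness and $\pi_t$. Put $q_{t,i}=\Pr[i\in\tau_t\mid\mathcal F_{t-1}]$. Our only assumption on the noise is
$$\mathbb E\big[\mathbb I\{i\in\tau_t\}X_{t,i}\mid\mathcal F_{t-1}\big]=q_{t,i}\,\mu_i .\tag{1}$$
This is the unbiasedness assumption of Liu et al. (2024). We also allow the joint law of a round to depend on the past.

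**Learning Objective.** With expected reward $r(\pi;\mu)$, the regret is
$$\mathrm{Reg}(T)=T\max_{\pi\in\Pi}r(\pi;\mu)-\mathbb E\sum_{t\le T}r(\pi_t;\mu).$$

### 2.2 Key Quantities and Conditions

**Condition 1 (Bellman structure).** There is a finite set $\mathcal S$ of states, with a root $s_1$, such that the following hold.

1. Outcome coordinates are indexed by $\mathcal S\cup\{\top\}$, and $\|X_{t,i}\|_1\le1$.
2. Each state has a known, finite, nonempty set $\mathcal A(s)\subseteq\{a\in\mathbb R_+^m:\|a\|_1\le1\}$, and $\Pi=\prod_s\mathcal A(s)$. We write $\pi_i(s)$ for coordinate $i$ of $\pi(s)$.
3. Draw an edge $s\to i$ if $a_i>0$ for some $a\in\mathcal A(s)$, and an edge $i\to s$ if $\mu_{i,s}>0$. This graph is acyclic.
4. For a scale $\bar R>0$, we have $r(\pi;\mu)=\bar R\,V^\pi(s_1)$, where $V^\pi(\top)=1$ and $V^\pi(s)=\sum_i\pi_i(s)\langle\mu_i,V^\pi\rangle$.

The *occupancy measure* of $\pi$ is the unique solution of
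$$\rho^\pi_s=\mathbb I\{s=s_1\}+\sum_i\rho_i^\pi\mu_{i,s},\qquad \rho_i^\pi=\sum_{s\in\mathcal S}\rho_s^\pi\,\pi_i(s).\tag{2}$$
These numbers are the visit probabilities of an auxiliary acyclic Markov chain, so they lie in $[0,1]$. The feedback need not come from that chain.

**Condition 2 (Effective number of arms).** There are numbers $B_i>0$ with $\rho_i^{\pi_t}\le B_iq_{t,i}$ in every round. The agent knows a number $\kappa\ge\max\{1,\sum_iB_i\}$.

**Remark 1 (Relation to MTPM+).** By identity (5) below, these conditions give the MTPM+ smoothness of Liu et al. (2024), with weights $\bar RB_i$ times the value function. They also require that actions at different states can be combined freely. The coverage application of that paper is not covered.

## 3 CUCB Algorithm with Dyadic Increments

Split time into *epochs* $I_k=\{2^k,\dots,2^{k+1}-1\}$ for $0\le k\le\lfloor\log_2T\rfloor$. Let $\mathcal J$ consist of the intervals of length at least two obtained by repeatedly halving the epochs, including the epochs themselves. The left and right halves of $J\in\mathcal J$ are $J^-$ and $J^+$.

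The algorithm keeps value functions $V_1\ge V_2\ge\cdots$. Their *increments* are $D_J=V_{\min J}-V_{\min J^+}\ge0$. Following the nested intervals from $I_k$ down to a round $t\in I_k$ gives
$$V_t=V_{2^k}-\sum_{J:\,t\in J^+}D_J .\tag{3}$$
The function $D_J$ is fixed before $J^+$ begins, so samples from $J^+$ estimate its mean without bias.

The parameters are
$$L=10\log(3mT),\quad \epsilon=\min\Big\{\sqrt{\kappa/T},\ \tfrac1{128L^{3/2}}\Big\},\quad \omega_k=1+\lfloor\log_2T\rfloor-k,\quad \epsilon_k=\epsilon/\omega_k^2,$$
and $\Theta=\{2^j:j\in\mathbb Z,\ |j|\le3L\}$. For numbers $y_1,\dots,y_n$ with average $\bar y_n$, define
$$\mathrm{UB}_k(y_{1:n})=\bar y_n+\frac{4\epsilon_k^{-1/2}\hat\Lambda_n^{1/4}+L}{n},\qquad \hat\Lambda_n=3L+2\sum_{l\le n/2}(y_{2l}-y_{2l-1})^2,$$
$$\mathrm{LB}(y_{1:n})=\max_{\theta\in\Theta}\Big\{e^{-L/n}\prod_{l\le n}(\theta+y_l)^{1/n}-\theta\Big\}.$$

**Algorithm 1 (CUCB-DI).** Start with $Q_{1,i}=1$ for all $i$. In round $t\in I_k$:

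1. For $s\in\mathcal S$, set $V_t(s)=\max_{a\in\mathcal A(s)}\langle a,Q_t\rangle$ and let $\pi_t(s)$ be a maximizer. Set $V_t(\top)=1$, and $V_t(\bot)=0$ for a dummy symbol $\bot$.
2. Play $\pi_t$. For each $i\in\tau_t$, draw a symbol $\xi_{t,i}$ that equals $s\in\mathcal S\cup\{\top\}$ with probability $X_{t,i,s}$, and equals $\bot$ otherwise.
3. For each $i\in\tau_t$, let $g[a]$ denote the list of values $g(\xi_{u,i})$ over the rounds $a\le u\le t$ with $i\in\tau_u$. Compute
$$U_{t,i}=\mathrm{UB}_k\big(V_{2^k}[2^k]\big)-\sum_{J:\,t\in J^+}\mathrm{LB}\big(D_J[\min J^+]\big).$$
4. Set $Q_{t+1,i}=\min\{Q_{t,i},(U_{t,i})_+\}$ for $i\in\tau_t$. Leave the other arms unchanged.

The algorithm needs no joint oracle. It uses at most one linear maximization per state per round.

### 3.1 Analysis of CUCB-DI and Its Discussion

**Theorem 1.** Under (1) and Conditions 1 and 2, CUCB-DI satisfies, for every $T$,
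$$\mathrm{Reg}(T)\le C\bar R\Big(\sqrt{\kappa T}+\kappa\log^{14}(3m\kappa)\Big).$$

**Theorem 2.** Let $B_1,\dots,B_m$ be positive numbers that can be split into two groups, each with sum at least one. Let $\kappa=\sum_iB_i$. For every $T$ and every algorithm, some instance satisfying (1) and Conditions 1 and 2 with these $B_i$ has
$$\mathrm{Reg}(T)\ge\frac{\bar R}{110}\min\{T,\sqrt{\kappa T}\}.$$

**Remark 2 (Why correlation is free).** Estimating an increment incurs two costs. The first is proportional to the mean decrease of the value function, and these decreases telescope because the values stay in $[0,1]$. The second is a small multiple of the entropy of the increments under the arm's outcome law. Summed over arms with the occupancy measure, these entropies are at most a polylogarithmic factor times the regret bound itself. The second cost can therefore be absorbed. Only the one-step means enter this argument. The proofs are in Appendix B.

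## 4 Application to Episodic Reinforcement Learning

### 4.1 Setup of Episodic RL with Correlated Transitions

There are $S$ states, $A$ actions, $H$ steps and a fixed initial state. In episode $t$ the agent follows a deterministic Markov policy and sees the states $s_{t,h}$ and rewards $R_{t,h}\in[0,1]$. We assume only that, for unknown $p$ and $r$,
$$\begin{aligned}\Pr[s_{t,h+1}=s'\mid\mathcal F_{t-1},\,s_{t,h}=s,\,a_{t,h}=a]&=p(s'\mid s,a,h),\\ \mathbb E[R_{t,h}\mid\mathcal F_{t-1},\,s_{t,h}=s,\,a_{t,h}=a]&=r(s,a,h),\end{aligned}\tag{4}$$
whichever Markov policy is played. The conditioning omits the earlier steps of the episode. Regret is measured against the best Markov policy.

For example, take the state space $\mathbb Z_S$, draw $u,v$ uniformly and independently in each episode, and let $s_{h+1}=u+hv$. Then (4) holds with uniform $p$, yet $s_{h+1}=2s_h-s_{h-1}$ for $h\ge3$. Temporal-difference errors need not form a martingale along such an episode.

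### 4.2 Episodic RL as a Bellman Instance

**Lemma 1.** Episodic RL under (4) satisfies (1) and Conditions 1 and 2, with $\bar R=H$ and $\kappa=m=SAH$.

**Theorem 3.** Under (4), CUCB-DI has
$$\mathrm{Reg}(T)\le C\Big(\sqrt{H^3SAT}+H^2SA\log^{14}(3SAH)\Big).$$

**Regret Bound and Discussion.** Domingues et al. (2021, Theorem 9) prove a lower bound $\Omega(\sqrt{H^3SAT})$ for MDPs. It holds when $T\ge SAH$, $A\ge2$, $S=3+(A^j-1)/(A-1)\ge6$ for an integer $j$, and $H\ge3j$. Since MDPs satisfy (4), Theorem 3 is optimal up to a constant in this range once $T\ge SAH\log^{28}(3SAH)$. The leading term of Zamir et al. (2026) dominates only when $T\gtrsim H^3S^3A$.

Combining Theorem 3 with $\mathrm{Reg}(T)\le HT$ gives $C\sqrt{H^3SAT}\log^7(3SAH)$ for every $T$. For Markov transitions and $T$ within a polylogarithmic factor of $SAH$, the bound of Zhang et al. (2025) has a smaller logarithmic factor. Their bound also holds with high probability, whereas ours is in expectation.

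## 5 Applications Beyond Episodic RL

**Application Setup.** In a *branching episode*, every arm belongs to one state. An active state $s$ triggers a set $\pi(s)$ of its arms, chosen from a known family. A triggered arm $i$ yields a reward $R_i\ge0$ and activates a set $C_i$ of later states. The root is active, and no state is activated twice in a round. A related model was introduced by Du & Chen (2022).

The agent knows positive capacities with
$$\sum_{i\in\pi(s)}b_i\le b(s),\qquad R_i+\sum_{s\in C_i}b(s)\le b_i$$
for all actions and outcomes. Assume that $(R_i,\mathbb I\{\cdot\in C_i\})$ is unbiased when triggered, as in (1). Let $\bar b=\max\{b(s_1),\sum_ib_i\}$.

**Lemma 2.** Branching episodes satisfy (1) and Conditions 1 and 2, with $\bar R=b(s_1)$ and $B_i=b_i/b(s_1)$.

**Theorem 4.** For branching episodes with arbitrarily correlated arms, CUCB-DI has
$$\mathrm{Reg}(T)\le C\Big(\sqrt{b(s_1)\,\bar b\,T}+\bar b\log^{14}\big(3m\bar b/b(s_1)\big)\Big).$$

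**Regret Bound and Discussion.** A single state with $b_i=1$ and $b(s_1)=K$ is a linear semi-bandit, and the leading term is the known optimal rate $\sqrt{mKT}$. If the root launches $K$ tasks, each an $H$-step control problem on its own states, the leading term is $O(H\sqrt{mKT})$.

Theorem 1 does not need whole trajectories either. Suppose each step of an RL episode is logged with probability at least $p_0$, independently of the trajectory. Then $\kappa=SAH/p_0$ is admissible, and the leading term is $\sqrt{H^3SAT/p_0}$.

## 6 Conclusion and Future Directions

For CMAB-MT problems with a Bellman structure, unbiasedness of each arm is enough for the minimax rate. We did not optimize the exponent 14, and we do not know whether the additive logarithmic factor can be removed entirely. Gap-dependent bounds and approximation oracles are also left open.

# Appendix

## A Extended Related Works

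**Episodic Reinforcement Learning.** Azar et al. (2017) obtained the minimax rate up to logarithms for large $T$, using the law of total variance. The closest results to Theorem 3 are those of Zhang et al. (2025) and Zamir et al. (2026). Analyses that evaluate value functions on later samples have reached additive terms $H^4SA$ (Ménard et al., 2021) and $H^6SA$ (Li et al., 2021).

Dong et al. (2019) relax the Markov property differently. In their model the Bellman equation of the optimal value holds given the whole history, which (4) does not imply. Non-Markov processes with Markovian transition probabilities are classical (Feller, 1959).

**Techniques.** Several ingredients come from earlier work.

- Estimating a reference function separately from a correction follows Sidford et al. (2018) and Zhang et al. (2020). Jin et al. (2024) estimate successive increments with a generative model. The preprint *Optimal Model-Free Sample Complexity for Time-Homogeneous MDPs* (arXiv:2612.20059) addresses the gap they left.
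- Giving up strict optimism to save logarithms follows Audibert & Bubeck (2009), Lee & Oh (2025) and Zamir et al. (2026).
- Charging stale estimates to the total decrease of the values follows Efroni et al. (2019).
- LB is a betting confidence bound (Waudby-Smith & Ramdas, 2024).
- Equation (7) is a form of the triggering probability equivalence of Liu et al. (2023).

The steps that remove the dimension are Lemma 7(c) and Lemma 9.

## B Analysis for the General Framework

### B.1 Definitions

Let $P_i$ be the law on $\mathcal S\cup\{\top,\bot\}$ that gives mass $\mu_{i,s}$ to $s$ and the remaining mass to $\bot$. Write $P_ig$ and $\mathrm{Var}_i(g)$ for the mean and variance of $g$ under $P_i$. For $g$ with values in $[0,1]$, put $g'=g+1/T$ and
$$\mathrm{Ent}_i(g)=P_i(g'\log g')-P_ig'\log P_ig'\in[0,1].$$
Let $\pi^*$ be optimal, $V^*=V^{\pi^*}(s_1)$, $\rho_{t,i}=\rho_i^{\pi_t}$ and $\sigma_{i,k}^2=\mathrm{Var}_i(V_{2^k})$.

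The functions $V_t$ take values in $[0,1]$, are nonincreasing in $t$, and are $\mathcal F_{t-1}$-measurable. We set $V_t=V_T$ for $t>T$. We have $L\ge10$, and $L$ bounds the number of epochs, $1+\log T$ and $\log(2T)$. Also $\sum_k\epsilon_k\le2\epsilon$.

If $g(\top)=1$ and $g(\bot)=0$, then
$$\sum_{s\in\mathcal S}\rho_s^\pi\Big(g(s)-\sum_i\pi_i(s)P_ig\Big)=g(s_1)-V^\pi(s_1).\tag{5}$$
Indeed, by (2) the left side equals $g(s_1)-\sum_i\rho_i^\pi\mu_{i,\top}$, and it vanishes for $g=V^\pi$.

### B.2 Concentration Inequalities

The *tape of arm $i$ from round $a$* lists the symbols $\xi_{u,i}$ with $u\ge a$ and $i\in\tau_u$, in order. It is padded to length $T$ with independent draws from $P_i$.

**Lemma 3.** This tape is i.i.d. with law $P_i$ and is independent of $\mathcal F_{a-1}$.

*Proof.* Regard the padding as extra rounds that always trigger $i$. By (1),
$$\Pr[i\in\tau_u,\ \xi_{u,i}=s\mid\mathcal F_{u-1}]=q_{u,i}P_i(s).$$
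Let $F$ be an event determined by $\mathcal F_{a-1}$ and the first $l-1$ entries. For $u\ge a$, let $F_u\in\mathcal F_{u-1}$ be the event that $F$ holds and exactly $l-1$ entries precede round $u$. Then
$$\Pr[F,\text{ entry }l\text{ is }s]=P_i(s)\sum_u\Pr[F_u,\ i\in\tau_u]=P_i(s)\Pr[F].\qquad\square$$

Different tapes may be arbitrarily dependent. In the next two lemmas, $y_1,\dots,y_T$ are i.i.d. copies of $y\in[0,1]$, with mean $\nu$ and variance $\sigma^2$.

**Lemma 4 (Upper estimate).** Let $\lambda_k=\min\{1,\epsilon\omega_k^2\}$. There are random variables $\zeta\in[0,16L^{3/2}]$ and $Y\ge0$, with $\mathbb E\zeta\le12$ and $\mathbb EY\le1/\lambda_k$, such that the following hold with probability at least $1-4Te^{-L}$.

(a) $\mathrm{UB}_k(y_{1:n})\ge\nu-\epsilon_k\zeta\sigma^2$ for all $n\le T$.

(b) For all $N$ and all $1\le n_1<\dots<n_N\le T$,
$$\sum_{l\le N}\big(\mathrm{UB}_k(y_{1:n_l})-\nu\big)_+\le Y+\lambda_kN\sigma^2+\epsilon_k^{-1/2}\big(23(N\sigma^2)^{1/4}+6L^{5/4}\big)+L^2 .$$

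*Proof.* Put $\Delta_n=n(\nu-\bar y_n)$ and $\Lambda_n=n\sigma^2$. We have $e^x\le1+x+x^2$ on $[-1,1]$. So for $\lambda\in(0,1]$ and either sign, Ville's inequality gives
$$\Pr\big[\exists n:\ \pm\Delta_n>\lambda\Lambda_n+x/\lambda\big]\le e^{-x}.\tag{6}$$

Let $\bar j$ be the least integer with $4^{\bar j}\ge L$, so $8^{\bar j}\le8L^{3/2}$. For $0\le j\le\bar j$, say that *line $j$ holds* if
$$\Delta_n\le8^j\epsilon_k\Lambda_n+2^{-j}/\epsilon_k\quad\text{for all }n.$$
By (6), line $j$ fails with probability at most $e^{-4^j}$. Let $j^*$ be the least $j\in\{0,\dots,\bar j\}$ such that lines $j,\dots,\bar j-1$ all hold, and put $\zeta=2\cdot8^{j^*}$. If $j^*=j+1$, then line $j$ fails. Hence
$$\mathbb E\zeta\le2\Big(1+\sum_{j\ge0}8^{j+1}e^{-4^j}\Big)\le12.$$

Each variable $w_l=(y_{2l}-y_{2l-1})^2\in[0,1]$ has mean $2\sigma^2$, so $\mathbb Ee^{-w_l}\le e^{-\sigma^2}$ and $\mathbb Ee^{w_l}\le e^{4\sigma^2}$. Combine the resulting Chernoff bounds with Bernstein's inequality. With probability at least $1-4Te^{-L}$, line $\bar j$ holds and, for all $n$,
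$$\Lambda_n\le\hat\Lambda_n\le4\Lambda_n+5L,\qquad \Delta_n\le\sqrt{2\Lambda_nL}+L .$$
We work on this event.

(a) Put $x=\epsilon_k^2\Lambda_n$ and consider three cases.

- If $x\ge16^{-j^*}$, line $j^*$ gives $\Delta_n\le\zeta\epsilon_k\Lambda_n$.
- If $16^{-j-1}\le x<16^{-j}$ with $j^*\le j<\bar j$, line $j$ gives $\Delta_n\le2^{1-j}/\epsilon_k\le4\epsilon_k^{-1/2}\Lambda_n^{1/4}$.
- If $x<16^{-\bar j}\le L^{-2}$, then $\Delta_n\le\sqrt{2\Lambda_nL}+L\le\sqrt2\,\epsilon_k^{-1/2}\Lambda_n^{1/4}+L$.

In each case $\Delta_n\le4\epsilon_k^{-1/2}\hat\Lambda_n^{1/4}+L+\zeta\epsilon_k\Lambda_n$, which is (a).

(b) Let $Y=\sum_{n\le T}(\bar y_n-\nu-\lambda_k\sigma^2)_+$. For a random walk $\Sigma_n$ with i.i.d. integrable steps and $\Sigma_0=0$, the Kac–Spitzer formula (Spitzer, 1956) states that
$$\sum_{n=1}^T\frac{\mathbb E(\Sigma_n)_+}{n}=\mathbb E\max_{0\le n\le T}\Sigma_n.$$
Taking $\Sigma_n=-\Delta_n-\lambda_k\Lambda_n$ and using (6) gives $\mathbb EY\le1/\lambda_k$.

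The bonus $\mathrm{UB}_k(y_{1:n})-\bar y_n$ is at most
$$4\sqrt2\,\epsilon_k^{-1/2}\sigma^{1/2}n^{-3/4}+(6\epsilon_k^{-1/2}L^{1/4}+L)/n.$$
This expression decreases in $n$, and $n_l\ge l$. Sum it using $\sum_{l\le N}l^{-3/4}\le4N^{1/4}$ and $\sum_{l\le N}1/l\le L$. $\square$

**Lemma 5 (Lower estimate).** With probability at least $1-14LTe^{-L}$, for all $n\le T$ and $\theta\in\Theta$,
$$0\le\nu-\mathrm{LB}(y_{1:n})\le\mathbb E\frac{(y-\nu)^2}{\theta+y}+\frac{2L(\theta+\nu)}n .$$

*Proof.* Fix $n$ and $\theta$. Let $h=\mathbb E\frac{(y-\nu)^2}{\theta+y}$ and $w_l=\log\frac{\theta+y_l}{\theta+\nu}$. Then $\mathbb Ee^{w_l}=1$. The identity
$$\frac{\theta+\nu}{\theta+y}=1-\frac{y-\nu}{\theta+\nu}+\frac{(y-\nu)^2}{(\theta+y)(\theta+\nu)}$$
gives $\mathbb Ee^{-w_l}=1+h/(\theta+\nu)$. By Markov's inequality, with probability at least $1-2e^{-L}$,
$$-L-\frac{nh}{\theta+\nu}\le\sum_{l\le n}w_l\le L.$$
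The gap between $\nu$ and the $\theta$-term of LB equals $(\theta+\nu)\big(1-e^{(\sum_lw_l-L)/n}\big)$. It therefore lies between $0$ and $h+2L(\theta+\nu)/n$. Take a union bound, using $|\Theta|\le7L$. $\square$

**The good event.** For each arm $i$ we make two kinds of application.

- For each $k$, apply Lemma 4 to $V_{2^k}$ on the tape from $2^k$. Call the resulting variables $\zeta_{i,k}$ and $Y_{i,k}$.
- For each of the at most $T$ intervals $J$ with $\min J^+\le T$, apply Lemma 5 to $D_J$ on the tape from $\min J^+$.

By Lemma 3, each application is valid conditionally on the past of its tape. In particular $\mathbb E[\zeta_{i,k}\mid\mathcal F_{2^k-1}]\le12$. Let $\mathcal E$ be the intersection of all these events. Then
$$\Pr[\neg\mathcal E]\le18LmT^2e^{-L}\le\frac1{mT}.$$

### B.3 Optimism,  Variance and Entropy Inequalities

**Lemma 6.** Let $\phi$ be concave, nondecreasing and $\Gamma$-Lipschitz on $[0,1]$, with $\phi(0)=0$. Let $g$ take values in $[0,1]$. Suppose $g(s)+c(s)\ge\sum_i\pi_i(s)P_ig$ and $c(s)\ge0$ for all $s\in\mathcal S$. Then
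$$\sum_i\rho_i^\pi\big(\phi(P_ig)-P_i\phi(g)\big)\le\phi(g(s_1))+\Gamma\sum_s\rho_s^\pi c(s).$$

*Proof.* By concavity and $\phi(0)=0$,
$$\sum_i\pi_i(s)\phi(P_ig)\le\phi\Big(\sum_i\pi_i(s)P_ig\Big)\le\phi(g(s))+\Gamma c(s).$$
Multiply by $\rho_s^\pi$ and sum over $s$. By (2) and $\phi\ge0$,
$$\sum_s\rho_s^\pi\phi(g(s))\le\phi(g(s_1))+\sum_i\rho_i^\pi P_i\phi(g).$$
Rearranging proves the claim. $\square$

Define
$$Z_i=\sum_k\epsilon_k\zeta_{i,k}\sigma_{i,k}^2,\qquad Z^\pi=\sum_i\rho_i^\pi Z_i,\qquad z=64\epsilon L^{3/2}.$$

**Lemma 7.** On $\mathcal E$, the following hold for all $\pi$, all $k$ and all $a\le b\le T$.

(a) $V_b(s_1)\ge V^\pi(s_1)-Z^\pi$.

(b) $\sum_i\rho_i^\pi\sigma_{i,k}^2\le2$ and $Z^\pi\le z$.

(c) $\sum_i\rho_i^\pi\,\mathrm{Ent}_i(V_a-V_b)\le L\big(V_a(s_1)-V^\pi(s_1)+z\big)$.

*Proof.* By (3) and Lemmas 4(a) and 5, $U_{u,i}\ge P_iV_u-Z_i$ whenever $i\in\tau_u$. Each $Q_{t,i}$ equals either $1$ or $(U_{u,i})_+$ for some $u<t$. Since $V_u\ge V_t$, it follows that $Q_{t,i}\ge P_iV_t-Z_i$. Hence
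$$\beta_t(s):=V_t(s)-\sum_i\pi_i(s)(P_iV_t-Z_i)\ge0.$$
By (5),
$$\sum_s\rho_s^\pi\beta_t(s)=V_t(s_1)-V^\pi(s_1)+Z^\pi.$$
This proves (a).

For (b), let $v=\max_k\sum_i\rho_i^\pi\sigma_{i,k}^2$. Apply Lemma 6 with $\phi(x)=2x-x^2$, $g=V_{2^k}$ and $c(s)=\sum_i\pi_i(s)Z_i$. This gives $v\le1+2Z^\pi$. On the other hand, $Z^\pi\le32\epsilon L^{3/2}v\le v/4$. So $v\le2$ and $Z^\pi\le z$.

For (c), let $\psi(y)=y\log(2e/y)$ and $\phi(x)=\psi(x+1/T)-\psi(1/T)$. Then $\phi$ is concave and $0\le\phi'\le L$ on $[0,1]$. Also $\phi(P_ig)-P_i\phi(g)=\mathrm{Ent}_i(g)$. For $g=V_a-V_b$,
$$g(s)-\sum_i\pi_i(s)P_ig=\beta_a(s)-\beta_b(s)\ge-\beta_b(s).$$
Lemma 6 with $c=\beta_b$ bounds the left side of (c) by
$$L\big(V_a(s_1)-V_b(s_1)\big)+L\big(V_b(s_1)-V^\pi(s_1)+Z^\pi\big).\qquad\square$$

### B.4 The Cost of the Increments

Fix an arm and drop its index. Let $M=32L^{9/2}$ and $h_\theta(g)=P\big[(g-Pg)^2/(\theta+g)\big]$.

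**Lemma 8.** Let $g$ take values in $[0,1]$, and let $c\ge Pg+1/T$ and $\theta\ge Mc$. Then
$$P(g-2c)_+\le2\,\mathrm{Ent}(g),\qquad h_\theta(g)\le\frac{11}M\mathrm{Ent}(g)+2P(g-2c)_+ .$$

*Proof.* Put $f=(\sqrt{g'}-\sqrt{Pg'})^2$. The inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ gives $Pf\le\mathrm{Ent}(g)$. Since $2f\ge g'-2Pg'\ge g-2c$, the first claim follows.

Where $g\le4c$, we have $(g-Pg)^2=(\sqrt{g'}+\sqrt{Pg'})^2f\le11cf$. Where $g>4c$, we have $(g-Pg)^2/(\theta+g)\le g\le2(g-2c)$. Adding the two parts gives the second claim. $\square$

The tail term $P(g-2c)_+$ has no small factor in front of it. The next lemma gains one by charging each tail to a longer interval with $M$ times as many visits. Define the $\mathcal F_{t-1}$-measurable quantity
$$G_t=\sum_{J:\,t\in J^+}\mathrm{Ent}(D_J)+\sum_{J\in\mathcal J:\,t\in J}\mathrm{Ent}(V_{\min J}-V_t).$$
It has at most $2L$ terms. Let $\ell_{t,J}$ be the value of LB computed for $J$ in round $t$.

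**Lemma 9.** On $\mathcal E$, for every set $\mathcal T$ of rounds in which the arm is triggered,
$$\sum_{t\in\mathcal T}\ \sum_{J:\,t\in J^+}(PD_J-\ell_{t,J})\le\frac{4L}M\sum_{t\in\mathcal T}G_t+36M^2L^5 .$$

*Proof.* Let $n_J=|\mathcal T\cap J^+|$. Only intervals with $n_J\ge1$ contribute.

*Choice of thresholds.* For $J'\in\mathcal J$ containing $J$, put
$$x(J,J')=|\{t\in\mathcal T\cap J':t\ge\min J^+\}|,\qquad c(J')=P(V_{\min J'}-V_{\max J'})+1/T .$$
Let $J^\circ$ be the largest such $J'$ with $x(J,J')<Mn_J$. It exists because $x(J,J)=n_J$.

- If $J^\circ$ is a whole epoch, set $c_J=2$.
- Otherwise let $J^\uparrow$ be the interval of which $J^\circ$ is a half, and set $c_J=c(J^\uparrow)$. By maximality, $x(J,J^\uparrow)\ge Mn_J$.

In both cases $PD_J+1/T\le c_J\le2$. Since $2^{-3L}\le1/T$ and $4M\le2^{3L}$, there is $\theta_J\in\Theta\cap[Mc_J,2Mc_J)$. This choice depends on the whole run, which is allowed because Lemma 5 holds for all $\theta\in\Theta$ at once.

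In the $l$-th round of $\mathcal T\cap J^+$, the estimate uses at least $l$ samples. By Lemmas 5 and 8, the sum to be bounded is at most
$$\frac{11}M\sum_Jn_J\mathrm{Ent}(D_J)\;+\;2\sum_Jn_JP(D_J-2c_J)_+\;+\;6ML^2\sum_Jc_J .$$

*First term.* It equals $\frac{11}M\sum_{t\in\mathcal T}\sum_{J:\,t\in J^+}\mathrm{Ent}(D_J)$, and $11\le4L$.

*Second term.* If $J^\circ$ is an epoch, the summand vanishes. Otherwise
$$n_JP(D_J-2c_J)_+\le\frac1M\sum_{t\in\mathcal T\cap J^\uparrow,\ t\ge\min J^+}P\big(D_J-2c(J^\uparrow)\big)_+ .$$
Fix $J'$, a round $t\in\mathcal T\cap J'$, and a length. Consider the intervals $J$ of that length with $J^\uparrow=J'$ and $\min J^+\le t$. They are disjoint, so $\sum_JD_J\le V_{\min J'}-V_t$.

The map $x\mapsto(x-2c)_+$ is superadditive on $\mathbb R_+$, and $P(V_{\min J'}-V_t)+1/T\le c(J')$. So Lemma 8 gives
$$\sum_JP\big(D_J-2c(J')\big)_+\le P\big(V_{\min J'}-V_t-2c(J')\big)_+\le2\,\mathrm{Ent}(V_{\min J'}-V_t).$$
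There are at most $L$ lengths. The second term is therefore at most
$$\frac{4L}M\sum_{t\in\mathcal T}\sum_{J'\ni t}\mathrm{Ent}(V_{\min J'}-V_t).$$

*Third term.* Fix $J''$ and a length. List from left to right the intervals $J$ of that length with $J^\circ=J''$. If $\tilde J$ follows $J$, then
$$x(\tilde J,J'')\le x(J,J'')-n_J<(1-1/M)\,x(J,J'').$$
All these counts lie in $[1,T]$, so the list has at most $1+M\log T\le ML$ members. Summing over lengths, at most $ML^2$ intervals have $J^\circ=J''$.

The intervals $J'\in\mathcal J$ of one length are disjoint, and there are at most $T$ of them. Their values $c(J')$ therefore sum to at most $2$, and $\sum_{J'\in\mathcal J}c(J')\le2L$. Each $J'$ has two halves, and there are at most $L$ epochs. Hence
$$\sum_Jc_J\le ML^2(4L+2L)=6ML^3.$$
Adding the three bounds proves the lemma. $\square$

### B.5 Proof of Theorem 1

**Step 1: Regret decomposition.** Put
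$$e_{t,i}=(Q_{t,i}-P_iV_t)_+,\qquad W=\sum_{t,i}\rho_{t,i}e_{t,i}\le mT.$$
Since $\pi_t$ is greedy, (5) gives $\sum_t\big(V_t(s_1)-V^{\pi_t}(s_1)\big)\le W$.

The event $\{\sum_i\rho_i^{\pi^*}\sigma_{i,k}^2\le2\}$ contains $\mathcal E$ and belongs to $\mathcal F_{2^k-1}$. Conditioning on $\mathcal F_{2^k-1}$ in the $k$-th term of $Z^{\pi^*}$ gives
$$\mathbb E[\mathbb I_{\mathcal E}Z^{\pi^*}]\le24\sum_k\epsilon_k\le48\epsilon.$$
By Lemma 7(a),
$$\mathrm{Reg}(T)/\bar R\le\mathbb EW+48\epsilon T+1 .$$

**Step 2: From occupancies to triggers.** For the analysis only, mark each trigger of arm $i$ in round $t$ independently with probability $\rho_{t,i}/(B_iq_{t,i})$. This is at most one by Condition 2. Let $\mathcal T_i$ be the set of marked rounds. For every bounded $\mathcal F_{t-1}$-measurable $F$,
$$B_i\,\mathbb E[\mathbb I\{t\in\mathcal T_i\}F]=\mathbb E[\rho_{t,i}F].\tag{7}$$

If $u<t$ are consecutive elements of $\mathcal T_i$, then
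$$e_{t,i}\le(U_{u,i}-P_iV_u)_++P_i(V_u-V_t).$$
For the first element, $e_{t,i}\le1-P_iV_t$. Telescoping gives
$$\sum_{t\in\mathcal T_i}e_{t,i}\le1+\sum_{t\in\mathcal T_i}(U_{t,i}-P_iV_t)_+.$$

Let $N_{i,k}=|\mathcal T_i\cap I_k|$. By (3), Lemma 4(b), Lemma 5 and Lemma 9, on $\mathcal E$ we have
$$\sum_{t\in\mathcal T_i}e_{t,i}\le1+\sum_k\Phi_{i,k}+\frac{4L}M\sum_{t\in\mathcal T_i}G_{t,i}+36M^2L^5,$$
where
$$\Phi_{i,k}=Y_{i,k}+\lambda_kN_{i,k}\sigma_{i,k}^2+\epsilon_k^{-1/2}\big(23(N_{i,k}\sigma_{i,k}^2)^{1/4}+6L^{5/4}\big)+L^2 .$$
Off $\mathcal E$, the left side is at most $T$. Multiply by $B_i$, sum over arms, take expectations and use (7):
$$\mathbb EW\le C\kappa L^{14}+\underbrace{\sum_{i,k}B_i\mathbb E\Phi_{i,k}}_{\text{Term (I)}}+\underbrace{\frac{4L}M\,\mathbb E\sum_{t,i}\rho_{t,i}G_{t,i}}_{\text{Term (II)}} .$$

**Step 3: Bound Term (I).** By (7) and Lemma 7(b),
$$\sum_iB_i\mathbb E[N_{i,k}\sigma_{i,k}^2]\le2^k\big(2+m\Pr[\neg\mathcal E]\big)\le3\cdot2^k .$$
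Hölder's inequality then gives
$$\sum_iB_i\mathbb E\big[(N_{i,k}\sigma_{i,k}^2)^{1/4}\big]\le\kappa^{3/4}(3\cdot2^k)^{1/4}.$$
Now use $2^k\le2^{1-\omega_k}T$, $\lambda_k\le\epsilon\omega_k^2$, $1/\lambda_k\le1+1/(\epsilon\omega_k^2)$ and $\epsilon_k^{-1/2}=\omega_k\epsilon^{-1/2}$. The series $\sum\omega^{-2}$, $\sum\omega^22^{-\omega}$ and $\sum\omega2^{-\omega/4}$ converge, so
$$\text{Term (I)}\le C\Big(\frac\kappa\epsilon+\epsilon T+\frac{\kappa^{3/4}T^{1/4}}{\sqrt\epsilon}+\frac{\kappa L^{13/4}}{\sqrt\epsilon}+\kappa L^3\Big)\le C\Big(\frac\kappa\epsilon+\epsilon T+\kappa L^7\Big).$$
The last step is the weighted AM–GM inequality.

**Step 4: Bound Term (II).** Work on $\mathcal E$, and put
$$x_t=V_t(s_1)-V^*+z,\qquad \delta_t=V^*-V^{\pi_t}(s_1).$$
Both are nonnegative, the first by Lemma 7(a,b), and $x_t$ is nonincreasing.

If $t\in I_k$, every term of $G_{t,i}$ has the form $\mathrm{Ent}_i(V_a-V_b)$ with $\lceil t/2\rceil\le2^k\le a\le b\le t$. By Lemma 7(c),
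$$\sum_{t,i}\rho_{t,i}G_{t,i}\le2L^2\sum_t\big(x_{\lceil t/2\rceil}+\delta_t\big)\le4L^2\sum_t(x_t+\delta_t)\le4L^2(W+Tz).$$
Off $\mathcal E$, the left side is at most $2LmT$. Since $16L^3/M=1/(2L^{3/2})$,
$$\text{Term (II)}\le\tfrac12\mathbb EW+32\epsilon T+1 .$$

**Step 5: Putting everything together.** Absorb $\frac12\mathbb EW$ and substitute the value of $\epsilon$:
$$\mathrm{Reg}(T)/\bar R\le C\big(\epsilon T+\kappa/\epsilon+\kappa L^{14}\big)\le C\big(\sqrt{\kappa T}+\kappa L^{14}\big).$$
If $T\ge\kappa$, then $L=10\log(3m\kappa)+10\log(T/\kappa)$ and $\kappa\log^{14}(T/\kappa)\le C\sqrt{\kappa T}$. This gives the theorem. If $T<\kappa$, use $\mathrm{Reg}(T)\le\bar RT$. $\square$

### B.6 Proof of Theorem 2

Let the two groups have sums $1\le w_1\le w_2$, so $w_2\ge\kappa/2$. Use one state and two actions. Action $j$ puts weight $B_i/w_j$ on each arm $i$ of group $j$. It triggers that whole group with probability $1/w_j$, and triggers nothing otherwise. The arms of a group share one Bernoulli outcome on coordinate $\top$, independent of the triggering. Then (1) and both conditions hold.

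Put $\Delta=\frac18\min\{1,\sqrt{\kappa/T}\}$. Group 1 has mean $\frac12+\Delta$. Group 2 has mean $\frac12$ in one instance and $\frac12+2\Delta$ in another.

By the chain rule, the KL divergence between the two histories is at most $16\Delta^2T/w_2\le\frac12$. Apply the Bretagnolle–Huber inequality to the event that action 2 is played at least $T/2$ times. The two regrets then sum to at least $\bar RT\Delta e^{-1/2}/4$. The larger one is at least $\frac{\bar R}{110}\min\{T,\sqrt{\kappa T}\}$. $\square$

## C Analysis for the Applications

**Proof of Lemma 2.** Encode an outcome by
$$X_{i,\top}=R_i/b_i,\qquad X_{i,s}=\mathbb I\{s\in C_i\}\,b(s)/b_i.$$
Encode a set $E$ of arms at state $s$ by the vector $a_i=\mathbb I\{i\in E\}\,b_i/b(s)$. The capacity inequalities give $\|X_i\|_1\le1$ and $\|a\|_1\le1$. The encoding is linear, so (1) holds. Arms activate only later states, so the graph is acyclic.

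Fix a round and its action $\pi$, and condition on the past. Let $q_s$ be the probability that $s$ is active, and $q_i$ the probability that $i$ is triggered. For an arm $i$ of $s$, we have $q_i=q_s\mathbb I\{i\in\pi(s)\}$. No state is activated twice, so by (1),
$$q_s=\mathbb I\{s=s_1\}+\sum_i\Pr[i\in\tau,\ s\in C_i]=\mathbb I\{s=s_1\}+\sum_iq_i\,\mu_{i,s}\frac{b_i}{b(s)} .$$
Thus the numbers $q_sb(s)/b(s_1)$ and $q_ib_i/b(s_1)$ solve (2). By uniqueness, $\rho_i^\pi=q_ib_i/b(s_1)$, which is Condition 2.

Finally, the expected reward is
$$\sum_iq_ib_i\mu_{i,\top}=b(s_1)\sum_i\rho_i^\pi\mu_{i,\top}=b(s_1)V^\pi(s_1).\qquad\square$$

**Proof of Lemma 1.** Apply Lemma 2 with states $(s,h)$, arms $(s,a,h)$ and singleton actions. Give every state and arm at step $h$ the capacity $H-h+1$. An arm activates its next state if $h<H$, and activates nothing if $h=H$. Assumption (4) is the required unbiasedness, and every $B_i$ is at most one. $\square$

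Theorems 3 and 4 follow from Theorem 1 by Lemmas 1 and 2.
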